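# Root-n estimation of the nonparametric components in variance function additive partial linear models whose scale crosses zero

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a variance function additive partial linear model whose variance is bounded away from zero, weighting improves constants but not rates. We show that it changes the rates when the error scale is $|s|^\kappa$, where $\kappa$ is known and $s$ is an unknown additive partial linear function that changes sign. We assume covariates with a density bounded above and below on a cube, sub-Gaussian errors, $p$-smooth mean components and $(p/\kappa)$-smooth components of $s$.

Suppose that $s$ takes both signs at every value of each nonparametric covariate, and has a nonzero slope or three bi-Lipschitz components. Then the entire mean function can be estimated at the rate $n^{-1/2}$ in the supremum norm if and only if $1/p+1/\kappa<2$. For $1/2<\kappa<3/2$ the minimax rate is $n^{-1/2}+(\log n/n)^{p\kappa/(p+\kappa)}$. For the identity link and $p>1$, all components of the mean and the scale are estimated efficiently, with a Gaussian limit of dimension at most two.

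With only two covariates, both nonparametric and entering $s$ through bi-Lipschitz functions, we find the pointwise minimax rates at an interior zero of $s$, for $p>3/2$, $1/2<\kappa<3/2$ and a design density continuous there. For the identity link the rate is $(\log n/n)^{1/2}$, and we obtain the exact constant.

**AMS subject classifications:** Primary 62G08; secondary 62G20, 62C20.

**Keywords and phrases:** Additive model, efficiency, generalized least squares, heteroscedasticity, minimax rate, variance function.

## 1. Introduction

Additive partial linear models avoid the curse of dimensionality: a component of smoothness $p$ can be estimated at the univariate rate $n^{-p/(2p+1)}$, and in general no faster (Stone, 1985). When the errors are heteroscedastic, a basic question is how much is gained by modeling their variance and weighting. The classical answer is a constant factor. See Carroll (1982), Davidian and Carroll (1987) and Carroll and Ruppert (1988) for regression coefficients, and Efromovich (2013) for a nonparametric component.

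Fang, Lian, Liang and Ruppert (2015) studied this question in the variance function additive partial linear model (VF-APLM). One observes $n$ independent copies of $(T,Y)$, where $T=(Z_1,\dots,Z_K,X_1,\dots,X_d)$, $K\ge1$, and

$$
\begin{gathered}
Y=m(T)+\varepsilon,\qquad \varepsilon=\phi\{s(T)\}\epsilon,\\
m(T)=\alpha_0+X^{\mathsf T}\alpha+\sum_{k=1}^K g_k(Z_k),\qquad
s(T)=\beta_0+X^{\mathsf T}\beta+\sum_{k=1}^K h_k(Z_k).
\end{gathered}\tag{1}
$$

Here $\epsilon$ is centered and independent of $T$, and the link $\phi$ is known. Their weighted estimators have smaller asymptotic variances for the linear coefficients, and the usual rate for $g_k$ and $h_k$. They name two links, $\phi(v)=v$ and $\phi(v)=e^v$. Their theory requires $\phi(s)\ge c>0$, and their numerical work leaves out the identity link because it need not stay positive.

In this paper we study the case that this condition excludes. We take $|\phi(v)|=|v|^\kappa$, with the normalization $E|\epsilon|^{1/\kappa}=1$, and let $s$ change sign. This includes the identity link and power variance functions. The noise then vanishes on an unknown hypersurface. That set has probability zero, but an additive function can be almost determined by its values there. For example, if measurable $u_1,u_2,u_3$ satisfy $u_1(x_1)+u_2(x_2)+u_3(x_3)=0$ on the plane $x_1+x_2+x_3=0$, they are affine with a common slope. This is Pexider's equation (Aczél, 1966).

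For the identity link, no linear covariates and $p>3/2$, and under the crossing and monotonicity conditions of Section 3, the optimal rate for a mean component turns out to be

$$
(\log n/n)^{1/2}\quad\text{if }K=2,\qquad\qquad n^{-1/2}\quad\text{if }K\ge3.
$$

The first rate is pointwise and the second is uniform. For $K=1$ the classical rate holds wherever $s\neq0$. Thus weighting can remove the entire cost of nonparametric estimation, and more covariates make the problem easier. For $K\ge3$ the first-order errors of all $2K$ estimated functions are governed by just two statistics, the mean and the mean absolute deviation of the unobserved $\epsilon_i$.

The closest earlier work is Baby, Das, Nagaraj and Netrapalli (2023). They treat a linear mean, a linear scale and a Gaussian design in $d$ dimensions. By alternating between the mean and the scale they obtain the error $n^{-1/2}+d/n$, which they show to be optimal up to logarithms. We take from them the alternation and the observation that the direction of the scale function is exceptional. Sarantsev (2026) obtains fast rates for one location parameter with observed weights.

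A Gaussian design is automatically nondegenerate on a hyperplane. A spline design on a hypersurface need not be, and formally substituting the number of basis functions for $d$ gives the wrong rate when $K\le2$. Our proofs rest on three results. The first is a stability inequality for additive functions on thin bands around $\{s=0\}$. The second is a supremum norm bound for additive least squares with only $\log n$ observations per knot, up to a constant. The third identifies the information for $K=2$ with a fractional Sobolev seminorm.

Section 2 describes the estimators and Section 3 states their properties. Section 4 contains a discussion. The proofs are in the Appendix.

## 2. Methods

### 2.1. Spline approximation

Let $D=K+d$ and suppose that $T\in[0,1]^D$. Let $\mathcal A$ be the space of bounded functions $u(t)=u_0+\sum_{j=1}^Du_j(t_j)$ with $\int_0^1u_j=0$, where $u_j$ is affine for $j>K$. We center $g_k$ and $h_k$ in the same way. A supremum norm bound for $u$ then bounds each of its components and slopes.

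Fix an integer $\varrho\ge\max(p,p/\kappa)$. Let $\mathcal A_J$ consist of those $u\in\mathcal A$ for which $u_1,\dots,u_K$ are polynomials of degree at most $\varrho$ on each of $J$ equal subintervals. No continuity is imposed at the knots. To *fit $W$ on $B$* means to minimize

$$
\sum_i1\{T_i\in B\}\{W_i-u(T_i)\}^2,\qquad u\in\mathcal A_J,
$$

over a given batch of observations. Except in Section 2.4, every fit uses a fresh batch.

The estimators assume $\kappa>1/2$. They involve small constants $\tau_0,\gamma,\theta$ and a large constant $A$, which depend only on $p,\kappa,\varrho,D$ and the constant $L$ of Section 3. The sign of $s$ is not identified, so statements about estimators of $s$ hold after multiplication by one global sign. The mean estimators do not depend on that sign.

### 2.2. Initial estimators

Take finite $\gamma$-nets, in the supremum norm, of the classes of $m$ and $s$ allowed in Section 3. Their sizes do not depend on $n$. Let $n_0=\lfloor n/\log n\rfloor$. On a batch of size $n_0$, choose $\widehat m_{\rm in}$ from the first net by least squares. On another such batch, choose $\widehat s_0$ from the second net to minimize

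$$
\sum_i\big\{|Y_i-\widehat m_{\rm in}(T_i)|^{1/\kappa}-|u(T_i)|\big\}^2 .
$$

### 2.3. Iteratively weighted estimators

Assumption (C3) below allows a noise floor $\eta$, which is zero in model (1). Put

$$
\omega_n=\max\Big\{\eta,\Big(\frac{\log n}{n}\Big)^{p/(p+\kappa)}\Big\},\qquad
\delta_n=\Big(\frac{\omega_n^{2\kappa-1}\log n}{n}\Big)^{p/(2p+1)}.\tag{2}
$$

Then $\delta_n\le\omega_n^\kappa$, with equality when the second term attains the maximum. In particular, $\delta_n=(\log n/n)^{p\kappa/(p+\kappa)}$ if $\eta=0$. Define

$$
\tau_j=2^{-j}\tau_0,\qquad J_j=\big\lceil(\theta\tau_j^\kappa)^{-1/p}\big\rceil,\qquad
N_j=\Big\lceil\frac{J_j\log n}{\theta^2\tau_j}\Big\rceil,\qquad
B_j=\{\tau_j\le|\widehat s_j|\le4\tau_j\}.
$$

Let $j^*$ be the largest $j$ with $\tau_j\ge A\omega_n$. For $j=0,\dots,j^*-1$, perform two fits, each with $J=J_j$ and a batch of size $N_j$.

1. Fit $Y$ on $B_j$ to obtain $\widehat m_j$.
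2. Fit $\operatorname{sign}\{\widehat s_j(T)\}\,|Y-\widehat m_j(T)|^{1/\kappa}$ on $B_j$ to obtain $\widehat s_{j+1}$.

Halving a band around an estimated boundary is a device from active learning (Balcan, Broder and Zhang, 2007).

Write $\widetilde s=\widehat s_{j^*}$ and $\widetilde\tau=\tau_{j^*}$. Obtain $\widetilde m$ by fitting $Y$ on $B_{j^*}$, with $J=\lceil\delta_n^{-1/p}\rceil$ and a batch of size $\lfloor n/2\rfloor$. The band carries little information about multiples of $s$. We correct that direction on a last batch of size $\lfloor n/4\rfloor$:

$$
\widehat m=\widetilde m+\frac{\sum_i\widetilde s(T_i)\{Y_i-\widetilde m(T_i)\}}{\sum_i\widetilde s(T_i)^2}\,\widetilde s.\tag{3}
$$

### 2.4. More efficient estimators

For the identity link, form standardized residuals from all $n$ observations:

$$
\widetilde\epsilon_i=\frac{\widetilde s(T_i)\{Y_i-\widetilde m(T_i)\}}{\widetilde s(T_i)^2+\widetilde\tau^2},\qquad
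\widehat a_1=\frac1n\sum_{i=1}^n\widetilde\epsilon_i,\qquad
\widehat a_2=\frac1n\sum_{i=1}^n|\widetilde\epsilon_i-\widehat a_1|.
$$

The final estimators are $\widehat m_{\rm wls}=\widetilde m+\widehat a_1\widetilde s$ and $\widehat s_{\rm wls}=\widehat a_2\widetilde s$.

### 2.5. The estimator for two covariates

When $K=2$ and $d=0$, we proceed differently after Section 2.2. Let $e_n=(\log n/n_0)^{p/(2p+1)}$. With $J=\lceil e_n^{-1/p}\rceil$ and batches of size $n_0$, first fit $Y$ on $[0,1]^2$ to obtain $\check m$. Then fit $\operatorname{sign}(\widehat s_0)|Y-\check m|^{1/\kappa}$ on $\{|\widehat s_0|\ge\tau_0\}$ to obtain $\check s$. Set

$$
\tau=n^{-1/\{3\max(1,2\kappa-1)\}},\qquad b=n^{-1/\{2p+2-2\min(\kappa,1)\}},\qquad w=(\check s^2+\tau^2)^{-\kappa}.
$$

On the remaining observations, let $\widehat m_w$ minimize $\sum_iw(T_i)\{Y_i-u(T_i)\}^2$ over $\mathcal A_J$, now with $J=\lceil n^{4/9}\rceil$. Let $\mathcal K$ be a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\lceil p\rceil-1$. We estimate $g_1(z)$ by

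$$
\widehat g_1(z)=\ell(\widehat m_w),\qquad \ell(u)=\frac1b\int\mathcal K\Big(\frac{t-z}{b}\Big)u_1(t)\,dt.
$$

## 3. Theoretical Results

Let $\mathcal H(p,L)$ be the Hölder ball on $[0,1]$: the derivatives of orders $0,\dots,\lceil p\rceil-1$ are bounded by $L$, and the last is Hölder continuous with exponent $p-\lceil p\rceil+1$ and constant $L$. Call $h$ *bi-Lipschitz* if $|z-z'|/L\le|h(z)-h(z')|\le L|z-z'|$. We use the following assumptions, with $p,\kappa>0$.

**(C1)** For all $k$, $g_k\in\mathcal H(p,L)$ and $h_k\in\mathcal H(p/\kappa,L)$. The intercepts and slopes are bounded by $L$.

**(C2)** The density $f$ of $T$ satisfies $1/L\le f\le L$ on $[0,1]^D$.

**(C3)** For a known sequence $\eta=\eta_n\ge0$ tending to zero, and all $x>0$,

$$
E(\varepsilon\mid T)=0,\qquad \big|E(|\varepsilon|^{1/\kappa}\mid T)-|s(T)|\big|\le\eta,\qquad
P\big\{|\varepsilon|>x(|s(T)|+\eta)^\kappa\mid T\big\}\le2e^{-x^2/L}.
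$$

**(C4)** On every slice $\{t:t_k=z\}$, with $k\le K$ and $z\in[0,1]$, we have $\max s\ge1/L$ and $\min s\le-1/L$.

**(C5)** Either $|\beta_j|\ge1/L$ for some $j\ge1$, or at least three of the $h_k$ are bi-Lipschitz.

Model (1) with sub-Gaussian $\epsilon$ satisfies (C3) with $\eta=0$. The function $s=z_1+z_2+z_3-3/2$ satisfies (C4) and (C5). So does any $s$ in which one linear covariate has a large enough effect to change its sign whatever the other covariates are. We assume no smoothness of $f$ or of the projections of $X$ on $Z$.

Let $d_s(u)=\inf_{a\in\mathbb R}\|u-as\|_\infty$.

**Theorem 1.** *Let $\kappa>1/2$. Uniformly over the distributions satisfying (C1)–(C5),*

$$
d_s(\widetilde m-m)=O_p(\delta_n),\qquad \|\widehat m-m\|_\infty=O_p(n^{-1/2}+\delta_n).
$$

Call $r_n$ a *lower rate* for a loss if, for some $c>0$ and all large $n$, every estimator has loss at least $cr_n$ with probability at least $c$ for some $m$ satisfying (C1).

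**Theorem 2.** *Let $f$ and $s$ be known and satisfy (C1), (C2), (C4) and (C5). Let $\varepsilon=(|s(T)|+\eta)^\kappa\epsilon$, where $\eta\to0$ and $\epsilon$ is centered normal, independent of $T$, with $E|\epsilon|^{1/\kappa}=1$.*

*(a) If $\kappa>1/2$, then $\delta_n$ is a lower rate for $d_s$, and hence for the supremum norm.*

*(b) If $\kappa\le1/2$, then $n^{-p/(2p+1)}$ is a lower rate for both losses.*

*(c) If $\kappa<3/2$ and all $h_k\in\mathcal H(p,L)$, then $n^{-1/2}$ is a lower rate for the supremum norm.*

Suppose that $d\ge1$ or $K\ge3$, and that $L$ is large enough for the class to contain normal errors and a linear $s$. The two theorems then give the following.

**Corollary 1.** *Over the class (C1)–(C5) with $1/2<\kappa<3/2$, the minimax rate for $m$ in the supremum norm is $n^{-1/2}+\delta_n$. If $\eta=0$, then for any $\kappa>0$ the rate $n^{-1/2}$ is attainable if and only if*

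$$
\frac1p+\frac1\kappa<2 .
$$

**Theorem 3.** *Consider model (1) with $\phi(v)=v$. Assume (C1)–(C5), $\eta=0$ and $p>1$. Let $\bar\epsilon=n^{-1}\sum_i\epsilon_i$ and $\bar\sigma=n^{-1}\sum_i|\epsilon_i-\bar\epsilon|$. Then*

$$
\|\widehat m_{\rm wls}-m-\bar\epsilon s\|_\infty+\|\widehat s_{\rm wls}-\bar\sigma s\|_\infty=O_p(\delta_n\log n)=o_p(n^{-1/2}).\tag{4}
$$

*Consequently, if $P(\epsilon=0)=0$, then in the supremum norm*

$$
\sqrt n\,(\widehat m_{\rm wls}-m,\ \widehat s_{\rm wls}-s)\Rightarrow(\mathcal N_1s,\ \mathcal N_2s),
$$

*where $(\mathcal N_1,\mathcal N_2)$ is centered normal with the covariance matrix of $(\epsilon,\ |\epsilon|-\epsilon E\operatorname{sign}\epsilon)$.*

The last theorem concerns two covariates, for which (C5) fails.

**Theorem 4.** *Consider model (1) with $K=2$, $d=0$, $p>3/2$ and $1/2<\kappa<3/2$. Assume (C1)–(C3) with $\eta=0$, and let $h_1,h_2$ be bi-Lipschitz. Suppose that $s(z,\zeta)=0$ at a point $(z,\zeta)\in(0,1)^2$ where $f$ is continuous. Put*

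$$
r_n=\begin{cases}n^{-p/(2p+2-2\kappa)},&\kappa<1,\\ (\log n/n)^{1/2},&\kappa=1,\\ n^{-1/2},&\kappa>1.\end{cases}
$$

*(a) Uniformly in $m$, $\widehat g_1(z)-g_1(z)=O_p(r_n)$. If $\kappa=1$, then also uniformly in $m$,*

$$
\sqrt{\frac n{\log n}}\{\widehat g_1(z)-g_1(z)\}\Rightarrow N(0,V),\qquad
V=\frac{\operatorname{Var}(\epsilon)\,|h_1'(z)h_2'(\zeta)|}{4\pi^2p\,f(z,\zeta)}.
$$

*(b) Let $\epsilon$ be normal and let $h_1,h_2$ be Hölder of order $p$, which is automatic for $\kappa\le1$. Then $r_n$ is a lower rate for $g_1(z)$, even if $s$ and $f$ are known. If $\kappa=1$, then for all estimators $\widehat\vartheta_n$ and all $x>0$,*

$$
\liminf_{n\to\infty}\ \sup_m\ P\{|\widehat\vartheta_n-g_1(z)|>xr_n\}\ge P\{|N(0,V)|>x\}.
$$

**Remark 1.** The estimators in Theorem 3 are semiparametrically efficient when the law of $\epsilon$ is unknown. To see this, hold two functions $m,s$ fixed and perturb the law $F$ of $(Y-m)/s$. The result is again of the form (1). Its mean function is $m+\mu_Fs$ and its scale is $\sigma_Fs$, where $\mu_F$ and $\sigma_F$ are the mean and mean absolute deviation of $F$. In this submodel $\bar\epsilon$ and $\bar\sigma$ are efficient, and (4) matches them to first order.

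**Remark 2.** Fang et al. (2015) leave simultaneous confidence bands as an open problem. In the setting of Theorem 3 they follow from (4). Let $\widehat g_k,\widehat h_k$ be the components of the estimators in that theorem, and let $\widehat\sigma^2=\sum_i\{Y_i-\widehat m_{\rm wls}(T_i)\}^2/\sum_i\widehat s_{\rm wls}(T_i)^2$. The bands

$$
\widehat g_k(z)\pm n^{-1/2}\big\{1.96\,\widehat\sigma|\widehat h_k(z)|+1/\log n\big\}
$$

have asymptotic coverage at least $95\%$, simultaneously in $k$ and $z$. Only a lower bound $p>1$ on the smoothness is needed to tune them.

**Remark 3.** The rate improvement does not need an exact zero of the variance. For $\kappa=1$ and $p>1$, Theorem 1 gives the rate $n^{-1/2}$ whenever $\eta\le n^{-1/(2p)}/\log n$. A condition like (C4) is needed, however. If $s$ has no zero on some slice, the variance is bounded below near that slice and the classical lower bound applies there.

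## 4. Discussion

A lower bound on the variance function is usually listed as a regularity condition. In VF-APLMs it determines the rate of convergence. When the scale crosses zero as in Section 3, the sharp rates that we have found are the same whether $s$ is known or estimated. They are attained by $O(\log n)$ linear least squares fits, after a search over a set of fixed size.

The results have several limits. The power $\kappa$ is known, the covariates are continuous, and the tuning constants depend on the class. For $\kappa<1$ the scale components must be smoother than the mean components. For $\kappa\ge3/2$ we have the minimax rate modulo $s$, but only an upper bound in the direction of $s$. The exponential link with bounded covariates has no zero and is not affected. The estimators were designed for their asymptotic properties, and we have not studied their finite sample behavior.

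## Appendix

Below, $\|\cdot\|_2$ is the Lebesgue $L^2$ norm, $\|\cdot\|_\nu$ is the $L^2(\nu)$ norm, and $\mathbb P_N$ is the empirical mean of $N$ observations. The constants $c,C$ do not depend on $n,J,\tau,\theta$ or $A$, unless indicated. If $u\in\mathcal A$ has components in $\mathcal H(q,L)$ with $q\le\varrho$, Taylor's formula gives an element of $\mathcal A_J$ within $CLJ^{-q}$ of $u$ in the supremum norm.

We use the following consequence of the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4).

**(MB)** Let $\mathcal U$ be an $M$-dimensional space with $\|u\|^2_{L^\infty(\nu)}\le H\|u\|_\nu^2$. For a fixed set $E$, $0<x\le1$ and a sample of size $N$ from $\nu$, with probability at least $1-2Me^{-cNx^2/H}$,

$$
|(\mathbb P_N-\nu)(u^21_E)|\le x\|u\|_\nu^2\qquad\text{for all }u\in\mathcal U.
$$

We also use the elementary inequality

$$
\big||x+y|^{1/\kappa}-|x|^{1/\kappa}\big|\le
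\begin{cases}|y|^{1/\kappa},&\kappa\ge1,\\ 2|y|(|x|+|y|)^{1/\kappa-1},&1/2<\kappa<1.\end{cases}\tag{A.1}
$$

### A.1. Proof of Theorem 1

Call $B$ a *$\tau$-band* if $\{2\tau\le|s|\le3\tau\}\subset B\subset\{|s|\le6\tau\}$.

**Lemma 1.** *Assume (C1), (C2), (C4) and (C5). There is $\tau_0>0$ such that the following holds for every $\tau$-band $B$ with $\tau\le\tau_0$. Let $\nu$ be the law of $T$ given $T\in B$.*

*(a) We have $c\tau\le P(T\in B)\le C\tau$. Under $\nu$, each $Z_k$ has density between $c$ and $C$, and each pair $(Z_k,Z_l)$, $k\ne l$, has density at most $C$.*

*(b) With $\lambda(u)=\tau\int us/\int s^2$,*

$$
\|u-\lambda(u)s/\tau\|_2+|\lambda(u)|\le C\|u\|_\nu\qquad\text{for all }u\in\mathcal A.
$$

*Proof of Lemma 1.* By (C2) we may compute with Lebesgue measure. Let $\mathcal J$ consist of one linear coordinate or three nonparametric coordinates as in (C5). For $j\in\mathcal J$ the component $s_j$ is bi-Lipschitz, hence monotone. For any $k,l\le K$, some $j\in\mathcal J$ differs from both. Integrating over $t_j$ first shows that

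$$
\text{the conditional density of $s(T)$ given $(Z_k,Z_l)$ is at most }C.\tag{A.2}
$$

By (C4), equicontinuity and the intermediate value theorem, there is $\rho\in(0,1/4)$ such that each slice $\{t_k=z\}$ contains a zero $t^{k,z}$ of $s$ whose other coordinates lie in $[2\rho,1-2\rho]$. Hence there is $\rho_1\in(0,\rho)$ with the following property.

**(P)** Let $j\in\mathcal J\setminus\{k\}$ and $|y|\le\rho_1$. For each $l\ne j$, let $t_l\in[0,1]$ be within $\rho_1$ of $t^{k,z}_l$. Then $s(t)=y$ has a unique solution $t_j$. It lies in $[\rho,1-\rho]$ and is a bi-Lipschitz function of $y$.

Thus the conditional density of $s(T)$ given $Z_k$ is at least $c$ on $[-\rho_1,\rho_1]$. With $\tau_0=\rho_1/6$, this and (A.2) prove (a).

For (b), let $S=\{2\tau\le|s|\le3\tau\}$ and $M^2=\tau^{-1}\int_Su^2$. Then $M\le C\|u\|_\nu$.

*Step 1. There is $a\in\mathbb R$ with $\|u_j-as_j\|_2\le CM$ for all $j\in\mathcal J$.*

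If $\mathcal J$ is one linear coordinate, choose $a$ so that $u_j=as_j$. Otherwise let $\mathcal J=\{1,2,3\}$. Use $x_j=s_j(t_j)$, $j\le3$, as coordinates, which changes measures by bounded factors. Write $U_j=u_j\circ s_j^{-1}$. The translations by $v=(r,-r,0)$ and $v'=(r,0,-r)$ preserve $s$, and

$$
u(x+v+v')-u(x+v)-u(x+v')+u(x)=U_1(x_1+2r)-2U_1(x_1+r)+U_1(x_1).
$$

Denote the right side by $\Delta_r^2U_1(x_1)$. By (P), for every $x_1$ the values of the other coordinates with $t\in S$ and $t_2,t_3\in[\rho,1-\rho]$ have measure at least $c\tau$. For these values all four points lie in $S$, provided $0<r\le\rho/L$ and $x_1+2r$ is in the range of $s_1$. Squaring and integrating gives $\|\Delta_r^2U_1\|_2\le CM$ for all such $r$.

Let $\omega_2(U,r)=\sup_{0<r'\le r}\|\Delta^2_{r'}U\|_2$. Whitney's inequality says that the $L^2(I)$ distance from $U$ to the affine functions on an interval $I$ is at most $C\omega_2(U,|I|)$. Also $\omega_2(U,ir)\le i^2\omega_2(U,r)$ for positive integers $i$ (DeVore and Lorentz, 1993, Chapters 2 and 6). By these facts and symmetry, $\|u_j-a_js_j\|_2\le CM$ for some $a_1,a_2,a_3$.

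Now take $r=\rho/L$. The difference $u(x+v)-u(x)$ equals $r(a_1-a_2)$ plus differences of the remainders $u_j-a_js_j$. Integrate its square over the points of $S$ with $t_1,t_2\in[\rho,1-\rho]$, which have measure at least $c\tau$. By (A.2) the remainders contribute at most $C\tau M^2$, so $|a_1-a_2|\le CM$. Likewise $|a_1-a_3|\le CM$. Take $a=a_1$.

*Step 2. With $R_l=u_l-as_l$, we have $\|R_l\|_2\le CM$ for every $l$.*

Fix $l\notin\mathcal J$ and $j\in\mathcal J$. If $l\le K$, use the base point $t^{l,z}$ for an arbitrary $z$. If $l>K$, use any $t^{k,z}$ with $k\ne j$. Let $I$ be the $\rho_1$-neighborhood in $[0,1]$ of the $l$th coordinate of the base point.

By (P), construct points $t,t'$ with $t_l,t_l'\in I$ that have the same value $y\in[2\tau,3\tau]$ of $s$ and agree outside coordinates $l$ and $j$. Then

$$
R_l(t_l)-R_l(t_l')=u(t)-u(t')-R_j(t_j)+R_j(t_j').
$$

Integrate the square over $t_l,t_l',y$ and the common coordinates. Changing variables from $y$ to $t_j$ or $t_j'$ gives

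$$
\iint_{I\times I}\{R_l(t_l)-R_l(t_l')\}^2\le C\tau^{-1}\int_S(u^2+R_j^2)\le CM^2.
$$

The last step uses $R_j=0$ if $j$ is linear, and (A.2) otherwise. If $l>K$, this bounds the slope of $R_l$. If $l\le K$, it shows that $R_l$ is within $CM$ of a constant in $L^2(I)$. A bounded number of these intervals cover $[0,1]$, with consecutive overlaps of length at least $c$. The constants therefore differ by at most $CM$. Since $R_l$ is centered, Step 2 follows.

*Step 3.* We now have $u=a_0+as+\sum_lR_l$. By (A.2) and Step 2, $\tau^{-1}\int_S(a_0+as)^2\le CM^2$. The density of $s$ is bounded below on $[-3\tau,3\tau]$, so the left side is at least $c(a_0^2+a^2\tau^2)$. Hence $\|u-as\|_2+\tau|a|\le CM$. Since $c\le\|s\|_2\le C$, we also have $|\lambda(u)/\tau-a|\le CM$. This proves (b). □

The next proof adapts the leave-one-out method for entrywise bounds; see, for example, Chen, Fan, Ma and Wang (2019).

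**Lemma 2.** *Let $\nu$ satisfy the density bounds in Lemma 1(a). Suppose that $e\in\mathcal A_J$ and a linear functional $\lambda$ satisfy $|e|\le C$ $\nu$-almost surely and*

$$
\|u-\lambda(u)e\|_2+|\lambda(u)|\le C\|u\|_\nu,\qquad u\in\mathcal A_J.
$$

*Put $\|u\|_*=\|u-\lambda(u)e\|_\infty+|\lambda(u)|$. Observe $N$ independent copies of $(T,W)$, where $T\sim\nu$ and $W=u^*(T)+r(T)+\xi$. Here $u^*\in\mathcal A_J$, $|r(T)|\le R$, $E(\xi\mid T)=0$ and $E(e^{|\xi|/\varsigma}\mid T)\le2$. If $C_1J\log n\le N\le n$ for a large constant $C_1$, then with probability at least $1-Cn^{-2}$ the least squares fit $\widehat u$ satisfies*

$$
\|\widehat u-u^*\|_*\le C\{R+\varsigma(J\log n/N)^{1/2}\}.
$$

*Proof of Lemma 2.* Components are orthogonal in Lebesgue measure, and norms on polynomials of fixed degree are equivalent. Therefore

$$
\|u\|_{L^\infty(\nu)}\le C\|u\|_*\le C\sqrt J\,\|u\|_\nu,\qquad u\in\mathcal A_J.\tag{A.3}
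$$

A *cell* is a set $I$ obtained by restricting one coordinate $k\le K$ to one of the $J$ subintervals. Each cell has $c/J\le\nu(I)\le C/J$. By (MB) and the binomial Chernoff bound, with probability at least $1-Cn^{-2}$ we have, for all cells $I$ and all $u\in\mathcal A_J$,

$$
\mathbb P_N(I)\le C/J,\qquad |(\mathbb P_N-\nu)(u^21_E)|\le\tfrac12\|u\|_\nu^2\quad\text{for }E=[0,1]^D\text{ and }E=I^c.\tag{A.4}
$$

We work on this event. By linearity, the fits to $\xi$ and to $r$ can be treated separately.

*The fit to $\xi$.* Up to constants, $\|u\|_*$ is the maximum absolute value of $O(J)$ linear functionals. These are $\lambda(u)$, the intercept and slopes of $u-\lambda(u)e$, and the values of its components at $\varrho+1$ equally spaced nodes in each subinterval. By (A.3) and (A.4), each has the form $\mathbb P_N(\psi u)$, with $\psi\in\mathcal A_J$, $\mathbb P_N\psi^2\le CJ$ and $\max_i|\psi(T_i)|\le CJ$. Its value at the fit is $\mathbb P_N(\psi\xi)$. Given the design, Bernstein's inequality bounds this by $C\varsigma(J\log n/N)^{1/2}$ with probability at least $1-n^{-4}$. A union bound completes this part.

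*The fit to $r$.* Call this fit $\widehat r$, and put $v=\widehat r-\lambda(\widehat r)e$. We have $\|\widehat r\|_\nu\le CR$. Hence $\lambda(\widehat r)$ and the intercept and slopes of $v$ are bounded by $CR$.

Fix a cell $I$ of coordinate $k$. Let $\check r$ minimize

$$
\mathbb P_N\{(r-u)^21_{I^c}\}+\nu(u^21_I),\qquad u\in\mathcal A_J,
$$

and put $\check v=\check r-\lambda(\check r)e$. Comparison with $u=0$ and (A.4) give $\|\check r\|_\nu\le CR$. The bound on the bivariate densities then yields $\nu\{(\check r-\check v_k)^2\mid I\}\le CR^2$.

The function $\check r-\check v_k1_I$ belongs to $\mathcal A_J$ and agrees with $\check r$ off $I$. Comparing the two in the criterion gives the first of the following bounds, and the second follows because $\check v_k$ is a polynomial on $I$:

$$
\nu(\check r^2\mid I)\le CR^2,\qquad \sup_I|\check v_k|\le CR.\tag{A.5}
$$

Given the indices and values of the observations outside $I$, the function $\check r$ is fixed and the remaining covariates are independent with law $\nu(\cdot\mid I)$. Put $\iota=J\log n/N$. By Bernstein's inequality and (A.3)–(A.5), outside an event of probability $n^{-4}$,

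$$
J\,\mathbb P_N(|\check r|1_I)\le C(R+\iota\|\check r\|_*).
$$

Let $u=\widehat r-\check r$. The two sets of normal equations give

$$
\mathbb P_Nu^2=\mathbb P_N\{u(r-\check r)1_I\}+\nu(u\check r1_I).
$$

The left side is at least $c\|u\|_*^2/J$. The right side is at most $C\|u\|_*(R+\iota\|\check r\|_*)/J$. Since $\iota\le1/C_1$ is small, it follows that $\|\widehat r-\check r\|_*\le C(R+\iota\|\widehat r\|_*)$. By (A.5), $\sup_I|v_k|$ obeys a bound of the same form. Maximizing over the cells gives $\|\widehat r\|_*\le C(R+\iota\|\widehat r\|_*)$, and so $\|\widehat r\|_*\le CR$. □

**Lemma 3.** *Assume the conditions of Theorem 1 or Theorem 4, and fix $\tau_0>0$. For small enough $\gamma$, we have $\min_\pm\|\widehat s_0\pm s\|_\infty\le\tau_0/4$ with probability tending to one uniformly.*

*Proof of Lemma 3.* For Theorem 4, the class of $s$ is defined by (C1) and the bi-Lipschitz condition. In both cases the classes of $m$ and $s$ are compact, by the Arzelà–Ascoli theorem.

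Write $o_\gamma(1)$ for a bound that tends to zero with $\gamma$. Chebyshev's inequality on the first net gives $\|\widehat m_{\rm in}-m\|_2\le C\gamma$ with probability tending to one. By equicontinuity, $\|\widehat m_{\rm in}-m\|_\infty=o_\gamma(1)$. By (A.1) and (C3), the second response then has conditional mean $|s|+o_\gamma(1)$ for large $n$. Chebyshev's inequality on the second net gives $\||\widehat s_0|-|s|\|_2=o_\gamma(1)$.

By compactness, it remains to show that $u^2=s^2$ implies $u=\pm s$ for continuous $u\in\mathcal A$. Suppose first that $s$ has at least two nonzero components. Comparing the two-factor interactions of $u^2$ and $s^2$ gives $u_j(t_j)u_l(t_l)=s_j(t_j)s_l(t_l)$ for all $j\neq l$. Each $u_j$ is therefore a multiple of $s_j$. The values of the nonzero $s_j$ fill a box, on which $(u-s)(u+s)=0$ is a polynomial identity. One of the factors must vanish.

If $s$ has only one nonzero component, that component is linear by (C5). Comparing coefficients of the quadratics $u^2$ and $s^2$ in this coordinate gives the same conclusion. □

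*Proof of Theorem 1.* We first combine Lemmas 1 and 2. Consider a fit on a $\tau$-band, using a batch of size $n'\le n$, where $J^{-p}\le\tau^\kappa$ and $J\log n/(n'\tau)$ is below a small constant. With probability at least $1-n^{-2}$, the band contains at least $cn'\tau$ observations.

Choose $s^J\in\mathcal A_J$ with $\|s^J-s\|_\infty\le CJ^{-p/\kappa}\le C\tau$. By Lemma 1, Lemma 2 applies with $e=s^J/\tau$. Hence, with probability at least $1-Cn^{-2}$,

$$
\widehat u-u^*=as+v,\qquad \|v\|_\infty+\tau|a|\le C\Big\{R+\varsigma\Big(\frac{J\log n}{n'\tau}\Big)^{1/2}\Big\}.\tag{A.6}
$$

We prove by induction that

$$
|\widehat s_j-s|\le(|s|+\tau_j)/4\quad\text{everywhere}.\tag{A.7}
$$

Lemma 3 gives the case $j=0$. Suppose (A.7) holds for some $j<j^*$, and condition on the earlier batches. Direct substitution shows that $B_j$ is a $\tau_j$-band and that $\widehat s_j$ and $s$ have the same sign on it. Take $A\ge1/\theta$, so that $\eta\le\theta\tau_j$.

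For the mean fit, let $u^*$ be the spline approximant of $m$. Then (A.6) holds with $R=C\theta\tau_j^\kappa$ and $\varsigma=C\tau_j^\kappa$. It gives $|\widehat m_j-m|\le C\theta\tau_j^\kappa$ on $B_j$.

For the scale fit, put $\theta'=\theta^{\min(1,1/\kappa)}$. By (A.1) and (C3), the conditional mean of the response is within $C\theta'\tau_j$ of $s$ on $B_j$. The approximant $s^{J_j}$ is also within $C\theta'\tau_j$ of $s$. Since $1/\kappa<2$, the response is sub-exponential with $\varsigma=C\tau_j$. Thus (A.6) gives

$$
\widehat s_{j+1}=(1+a)s+v,\qquad \|v\|_\infty+\tau_j|a|\le C\theta'\tau_j\le\tau_j/8\tag{A.8}
$$

for small $\theta$. This proves (A.7) for $j+1$.

There are $O(\log n)$ cycles, so all of them succeed with probability tending to one. Their batch sizes grow geometrically, and for large $A$,

$$
2\sum_{j<j^*}N_j\le C_\theta\,\widetilde\tau^{-1-\kappa/p}\log n\le C_\theta n/A\le n/8.
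$$

For the fit defining $\widetilde m$, (2) gives

$$
J^{-p}\le\delta_n\le\widetilde\tau^\kappa,\qquad \frac{J\log n}{n\widetilde\tau}\le\frac{C\delta_n^2}{A\omega_n^{2\kappa}}\le\frac CA.
$$

So (A.6) applies. From now on, constants may depend on $\theta$ and $A$. Together with (A.8), we obtain in the supremum norm

$$
\widetilde m=m+as+O(\delta_n),\quad |a|\le C\delta_n/\widetilde\tau,\qquad
\widetilde s=a's+O(\widetilde\tau),\quad |a'-1|\le1/8.\tag{A.9}
$$

This proves the first assertion. It also shows that $\widetilde m=m+(a/a')\widetilde s+O(\delta_n)$. The correction (3) cancels the multiple of $\widetilde s$ exactly. Since $\widetilde s$ is bounded and $\|\widetilde s\|_2\ge c$,

$$
\widehat m-m=\frac{\sum_i\widetilde s(T_i)\varepsilon_i}{\sum_i\widetilde s(T_i)^2}\,\widetilde s+O_p(\delta_n)=O_p(n^{-1/2}+\delta_n).\qquad\square
$$

### A.2. Proof of Theorem 2

Take a smooth nonzero function $\psi$, compactly supported in $(0,1)$, with integral zero. Scale it so that all the functions

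$$
m_q(t)=J^{-p}\sum_{i=1}^Jq_i\psi(Jt_1-i+1),\qquad q\in\{0,1\}^J,
$$

satisfy (C1). Every slice contains a zero of $s$, so $d_s(m_q-m_{q'})\ge J^{-p}\|\psi\|_\infty$ for $q\ne q'$. For (a) and (b), it suffices to show that a uniformly distributed $q$ can be recovered only with probability tending to zero.

We may replace the sample size by a Poisson variable with mean $2n$, since this exceeds $n$ with probability tending to one. The data in the $J$ cells of $Z_1$ are then independent Poisson processes, and the $i$th depends only on $q_i$. Let $\sigma^2=\operatorname{Var}(\epsilon)$. The Hellinger affinity between its two possible laws is $e^{-H_i}$, where

$$
H_i=2n\int\Big[1-\exp\Big\{-\frac{J^{-2p}\psi^2(Jt_1-i+1)}{8\sigma^2(|s(t)|+\eta)^{2\kappa}}\Big\}\Big]f(t)\,dt
\le\frac{Cn}J\int_0^C\min\Big\{1,\frac{J^{-2p}}{(y+\eta)^{2\kappa}}\Big\}dy.
$$

The inequality uses (A.2). The Bayes error for $q_i$ is at least $e^{-2H_i}/4$. If every $H_i\le(\log J)/4$, the probability of recovering $q$ is therefore at most $(1-J^{-1/2}/4)^J\to0$.

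For (a), take $J=\lceil A\delta_n^{-1/p}\rceil$. The last integral is at most $C\delta_n^2\omega_n^{1-2\kappa}$. This is immediate if $\omega_n=\eta$. Otherwise, split the integral at $\omega_n$ and use $\delta_n=\omega_n^\kappa$. By (2), $H_i\le CA^{-1}\log n$. Since $\log J\ge c\log n$, a large $A$ suffices.

For (b), the integral is at most $CJ^{-2p}\log J$. Take $J=\lceil An^{1/(2p+1)}\rceil$ with $A$ large.

For (c), compare $m=0$ with $m=cn^{-1/2}s$. The Kullback–Leibler divergence between the samples is at most $Cc^2E|s(T)|^{2-2\kappa}$. By (A.2) the expectation is bounded when $\kappa<3/2$. The two-point bound completes the proof. □

### A.3. Proof of Theorem 3

Here $\widetilde\tau\asymp\delta_n$, so $|a|\le C$ in (A.9). On the event where (A.9) holds, $|\widetilde s|+\widetilde\tau\asymp|s|+\widetilde\tau$ and

$$
Y_i-\widetilde m(T_i)=\widetilde s(T_i)\frac{\epsilon_i-a}{a'}+O\{\widetilde\tau(1+|\epsilon_i|)\}.
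$$

It follows that

$$
\Big|\widetilde\epsilon_i-\frac{\epsilon_i-a}{a'}\Big|\le C\,\frac{\widetilde\tau(1+|\epsilon_i|)}{|s(T_i)|+\widetilde\tau},\qquad i=1,\dots,n.
$$

The right side contains no estimated quantity, so reusing the sample is harmless. By (A.2) its expectation is $O(\delta_n\log n)$. Therefore

$$
\widehat a_1=(\bar\epsilon-a)/a'+O_p(\delta_n\log n),\qquad \widehat a_2=\bar\sigma/a'+O_p(\delta_n\log n).
$$

Combining these expansions with (A.9) proves (4).

Finally, $\big||\epsilon-x|-|\epsilon|+x\operatorname{sign}\epsilon\big|\le2|x|1\{|\epsilon|\le|x|\}$. Apply this with $x=\bar\epsilon$. If $P(\epsilon=0)=0$, we get

$$
\bar\sigma=\frac1n\sum_i|\epsilon_i|-\bar\epsilon\,E\operatorname{sign}\epsilon+o_p(n^{-1/2}).
$$

The central limit theorem finishes the proof. □

### A.4. Proof of Theorem 4

Constants may now depend on $s,f,z,\zeta$, but not on $m$. Let $\sigma^2=\operatorname{Var}(\epsilon)$.

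We begin with the weights. Lemma 2, with $e=0$ and $\lambda=0$, gives $\|\check m-m\|_\infty\le Ce_n$ with probability tending to one. On the event in Lemma 3, $\widehat s_0$ and $s$ have the same sign on $B=\{|\widehat s_0|\ge\tau_0\}$. The set $B^c$ has measure at most $4L\tau_0$ in every slice, so $\int_{B^c}u^2\le C\tau_0\|u\|_2^2$ for $u\in\mathcal A$, with $C$ depending only on $L$. For small $\tau_0$, Lemma 2 therefore applies on $B$ as well. By (A.1) and $e_n=o(n^{-1/3})$,

$$
\|\check s-s\|_\infty\le Ce_n^{\min(1,1/\kappa)}=o(\tau)
$$

with probability tending to one. Condition on the preliminary batches and on this event. Then $w=\{1+o(1)\}(s^2+\tau^2)^{-\kappa}$ uniformly, and $Ew\le C\tau^{1-2\kappa}\le Cn^{1/3}$. Write $\|u\|_w^2=E(wu^2)$.

Use the coordinates $x=h_1(t_1)-h_1(z)$ and $y=h_2(\zeta)-h_2(t_2)$, so that $s=x-y$. They range over a rectangle with the origin in its interior. Their density $\rho$ is bounded above and below, and is continuous at the origin with value

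$$
\rho_*=f(z,\zeta)/|h_1'(z)h_2'(\zeta)|.
$$

Write $u\in\mathcal A$ as $U_1(x)-U_2(y)$, where $U_1(x)=u_1(t_1)$. Since $w\ge c$, we have $\|U_1\|_2+\|U_2\|_2\le C\|u\|_w$. Also $\ell(u)=\int\mu U_1$, where $\mu$ is supported in $[-Lb,Lb]$, $\int\mu=1$ and $|\mu|\le C/b$. Let $Q_r=[-r,r]^2$.

The quantity $\sup_u\ell(u)^2/\|u\|_w^2$ is a continuous analogue of the inverse Laplacian variances in two-way fixed effects models (Jochmans and Weidner, 2019). The next lemma evaluates it.

**Lemma 4.** *(a) For $u\in\mathcal A$, we have $|\ell(u)|\le Cb^{\kappa-1}\|u\|_w$ if $\kappa<1$, and $|\ell(u)|\le C\|u\|_w$ if $\kappa>1$.*

*(b) Let $\kappa=1$. Put*

$$
\Lambda=\log\frac1b,\qquad G(x)=\frac12\log\frac{x^2+1}{x^2+b^2},\qquad u^\circ=G(x)-G(y),\qquad \psi^\circ=\frac{u^\circ}{2\pi^2\rho_*}.
$$

*Then $E\{(u^\circ/s)^2\}$ and $E\{(wsu^\circ)^2\}$ both equal $\{2\pi^2\rho_*+o(1)\}\Lambda$. Uniformly in $u\in\mathcal A$,*

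$$
|\ell(u)-E(w\psi^\circ u)|=o(\Lambda^{1/2})\|u\|_w.\tag{A.10}
$$

*Proof of Lemma 4.* (a) Let $\bar U_r$ be the average of $U_1$ over $[-r,r]$. For $\tau\le r\le c$, we have $w\ge cr^{-2\kappa}$ on $Q_r$. Hence

$$
\int_{-r}^r(U_1-\bar U_r)^2\le\frac1{2r}\iint_{Q_r}u^2\le Cr^{2\kappa-1}\|u\|_w^2.
$$

With $r_0=\max(Lb,\tau)$, the Cauchy–Schwarz inequality gives

$$
|\ell(u)-\bar U_{r_0}|\le Cb^{-1/2}r_0^{\kappa-1/2}\|u\|_w,\qquad |\bar U_{r/2}-\bar U_r|\le Cr^{\kappa-1}\|u\|_w.
$$

Sum over $r=2r_0,4r_0,\dots$ until $r$ is of constant order, where $|\bar U_r|\le C\|u\|_w$. If $\kappa<1$, then $r_0=Lb$ for large $n$. If $\kappa>1$, then $r_0^{2\kappa-1}\le Cb$, because $n^{-1/3}\le b$. This proves (a).

(b) Now $b=n^{-1/(2p)}$ and $\tau=n^{-1/3}=o(b)$. We have $G(0)=\Lambda$, $\|G\|_2\le C$ and $|G'(x)|\le\min(1/b,1/|x|)$.

Let $\mathcal FU(\xi)=\int U(x)e^{-i\xi x}dx$. From $G(x)=\int_b^1r(x^2+r^2)^{-1}dr$ we get $\mathcal FG(\xi)=\pi(e^{-b|\xi|}-e^{-|\xi|})/|\xi|$. Plancherel's identity and Frullani's integral give

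$$
\iint_{\mathbb R^2}\frac{\{G(x)-G(y)\}^2}{(x-y)^2}\,dx\,dy=\int|\xi||\mathcal FG|^2d\xi=2\pi^2\log\frac{(1+b)^2}{4b}=2\pi^2\Lambda+O(1).\tag{A.11}
$$

For fixed $r>0$, the part of this integral outside $Q_r$ is at most a constant $C_r$. To see this, use $\|G\|_2\le C$ where $|x-y|\ge r/2$, and $|G'(x)|\le1/|x|$ elsewhere. The part with $|x-y|\le b$ is at most $2b\|G'\|_2^2\le C$. On $|x-y|>b$, we have $ws^2\to1$ uniformly. These facts and the continuity of $\rho$ at the origin prove the two moment formulas.

For (A.10), let $k(x)=(x^2+\tau^2)^{-1}$. Give $L^2(\mathbb R)^2$ the Hilbert norm

$$
\|(U_1,U_2)\|_0^2=\iint k(x-y)\{U_1(x)-U_2(y)\}^2dx\,dy+2\pi(\|U_1\|_2^2+\|U_2\|_2^2).
$$

Since $\mathcal Fk=(\pi/\tau)e^{-\tau|\xi|}$, the double integral equals

$$
\frac1{2\tau}\int\Big\{|\mathcal FU_1|^2+|\mathcal FU_2|^2-2e^{-\tau|\xi|}\operatorname{Re}(\mathcal FU_1\overline{\mathcal FU_2})\Big\}d\xi\ \ge\ \int M(\xi)|\mathcal FU_1|^2d\xi,
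$$

where $M(\xi)=(1-e^{-2\tau|\xi|})/(2\tau)$. Note that $1/M(\xi)\le1/|\xi|+2\tau$.

The functional $\ell_0(U_1,U_2)=\int\mu U_1$ therefore has squared norm at most

$$
\frac1{4\pi^2}\int\frac{|\mathcal F\mu|^2}{1+M}\,d\xi\le\frac\Lambda{2\pi^2}+C.
$$

Here we used $|\mathcal F\mu|^2\le1+Cb|\xi|$ for $|\xi|\le1/b$, and $\int|\mathcal F\mu|^2\le C/b$ for the remaining frequencies.

Let $\Psi=(G,G)/(2\pi^2)$. By (A.11), $\|\Psi\|_0^2\le\Lambda/(2\pi^2)+C$. Since $|G'|\le1/b$, also $\ell_0(\Psi)\ge\Lambda/(2\pi^2)-C$. The squared distance from $\Psi$ to the Riesz representer of $\ell_0$ is thus

$$
\|\ell_0\|^2-2\ell_0(\Psi)+\|\Psi\|_0^2\le C.\tag{A.12}
$$

Fix $r_1>0$ such that $Q_{3r_1}$ lies in the rectangle. Let $\chi$ be a Lipschitz function equal to one on $[-r_1,r_1]$ and zero off $[-2r_1,2r_1]$. For $u\in\mathcal A$, we claim that $\|(\chi U_1,\chi U_2)\|_0\le C\|u\|_w$. On $Q_{3r_1}$ the required bound follows from

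$$
\chi(x)U_1(x)-\chi(y)U_2(y)=\chi(x)u+\{\chi(x)-\chi(y)\}U_2(y).
$$

Off $Q_{3r_1}$ the integrand vanishes unless $|x-y|\ge r_1$, and the $L^2$ bounds on $U_1,U_2$ suffice.

Now fix $r\le r_1$. By (A.12) and the bound on (A.11) outside $Q_r$,

$$
\ell(u)=\langle\Psi,(\chi U_1,\chi U_2)\rangle_0+O(\|u\|_w)=\frac1{2\pi^2}\iint_{Q_r}k(x-y)\,u^\circ u+O(C_r\|u\|_w).
$$

The same expression, with $k$ replaced by $w\rho/\rho_*$, equals $E(w\psi^\circ u)$. The two integrals differ by at most

$$
C\sup_{Q_r}\Big|\frac{w\rho}{k\rho_*}-1\Big|\,\Lambda^{1/2}\|u\|_w.
$$

Letting $n\to\infty$ and then $r\to0$ proves (A.10). □

*Proof of Theorem 4(a).* In all three cases, Lemma 4 gives $|\ell(u)|\le C\sqrt n\,r_n\|u\|_w$. Let $N\sim n$ be the size of the last batch.

Since $1/J\le\tau$, the weight varies by a bounded factor on each of the $J^2$ squares formed by the knots. Each $u\in\mathcal A_J$ is a polynomial on such a square, so $\sup wu^2\le CJ^2\|u\|_w^2$. As $J^2\log n=o(n)$, applying (MB) to $w^{1/2}\mathcal A_J$ gives

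$$
\mathbb P_N(wu^2)=\{1+o_p(1)\}\|u\|_w^2\quad\text{uniformly on }\mathcal A_J.\tag{A.13}
$$

Let $\widehat\psi\in\mathcal A_J$ satisfy $\ell(u)=\mathbb P_N(w\widehat\psi u)$ for all $u\in\mathcal A_J$. It depends on the last batch only through its covariates, and $\mathbb P_N(w\widehat\psi^2)=O_p(nr_n^2)$. Let $m^J$ be the spline approximant of $m$. The normal equations give

$$
\widehat g_1(z)-g_1(z)=\mathbb P_N(w\widehat\psi\varepsilon)+\mathbb P_N\{w\widehat\psi(m-m^J)\}+O(b^p+J^{-p}).
$$

The first term is $O_p(r_n)$ by its conditional variance, since $w|s|^{2\kappa}\le C$. By the Cauchy–Schwarz inequality and $Ew\le Cn^{1/3}$, the second is $O_p(r_nn^{2/3}J^{-p})$. This is $o_p(r_n)$ because $p>3/2$. The third term is $O(r_n)$, and it is $o(r_n)$ if $\kappa=1$. This proves the rates.

Let $\kappa=1$. We have $\|G^{(j)}\|_\infty\le C_jb^{-j}$ for $j\ge1$, so the components of $\psi^\circ$ have $p$-Hölder norm at most $Cb^{-p}=C\sqrt n$. There is thus $\psi^J\in\mathcal A_J$ with $\|\psi^J-\psi^\circ\|_w\le Cn^{2/3}J^{-p}\to0$. By (A.10) and the polarized form of (A.13),

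$$
\mathbb P_N\{w(\widehat\psi-\psi^J)u\}=o_p(\Lambda^{1/2})\|u\|_w\quad\text{uniformly on }\mathcal A_J.
$$

Taking $u=\widehat\psi-\psi^J$ yields $\mathbb P_N\{w(\widehat\psi-\psi^\circ)^2\}=o_p(\Lambda)$. Another conditional variance bound gives

$$
\widehat g_1(z)-g_1(z)=\mathbb P_N(w\psi^\circ\varepsilon)+o_p(r_n).
$$

By Lemma 4(b), each summand has variance asymptotic to $\sigma^2\Lambda/(2\pi^2\rho_*)=V\log n$. Since $|w\psi^\circ s|\le C/b=o(\sqrt n)$ and $\epsilon$ is independent of $T$, the Lindeberg condition holds. All the bounds are uniform in $m$. □

*Proof of Theorem 4(b).* Let $\kappa=1$, and consider $m=\vartheta u^\circ/\Lambda$ with $|\vartheta|\le c\Lambda n^{-1/2}$. These functions satisfy (C1) by the Hölder bound above. After centering, $g_1(z)=\vartheta\{1+O(1/\Lambda)\}$, where the factor in braces does not depend on $\vartheta$.

Given the design, there is a sufficient statistic that is normal with mean $\vartheta$ and variance

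$$
\frac{\sigma^2\Lambda^2}{\sum_i(u^\circ/s)^2(T_i)}=\{1+o_p(1)\}\frac{V\log n}{n}.
$$

The equality follows from Lemma 4(b) and Chebyshev's inequality, because the summands are at most $b^{-2}=o(n)$.

The parameter interval is of the order of $\sqrt{\log n}$ standard deviations long. Under the uniform prior, the posterior is therefore within $o_p(1)$ in total variation of a normal law with this variance. Among intervals of a given length, the centered one has the largest normal probability. This proves the stated inequality.

For $\kappa\ne1$, take a smooth compactly supported $\chi$ with $\chi(0)=1$. Let $b'=b$ if $\kappa<1$, and let $b'$ be a small constant if $\kappa>1$. Compare $m=0$ with

$$
m=cr_n\{\chi(x/b')-\chi(y/b')\}.
$$

For small $c$ this function satisfies (C1), and it has $g_1(z)\ge cr_n/2$. By scaling, the Kullback–Leibler divergence between the samples is at most

$$
Cc^2nr_n^2(b')^{2-2\kappa}\iint_{\mathbb R^2}\frac{\{\chi(x)-\chi(y)\}^2}{|x-y|^{2\kappa}}\,dx\,dy\le Cc^2.
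$$

The integral is finite because $1/2<\kappa<3/2$. The two-point bound completes the proof. □
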